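# A Short Proof of Validity and Optimality for Signal Classification with Multiple Sequences of Tests

Claude

*Autonomous unpublished manuscript*

**Summary.** Features tested in several studies can be classified by their pattern of null and non-null results. Xiang, Zhao and Cai proposed a data-driven rule for this task. Their main theorem states that the rule asymptotically attains several prescribed marginal false discovery rates and has the power of the optimal oracle rule. This paper gives a shorter proof. The limit of their threshold recursion minimizes a convex function along each coordinate. This property passes from the sample to the population, where all points that have it define the same rule. Convergence of the estimated thresholds is therefore never needed. The oracle and total error theorems follow from the same argument. An example shows that the original recursion can break down when one error level exceeds 1/2, and the results supply a valid replacement in that case.

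*Keywords:* Convex Duality, Coordinatewise Minimizer, Marginal False Discovery Rate, Multiple Testing, Signal Classification

## 1. Introduction

### 1.1. Overview

A genetic variant tested against two diseases may be associated with neither, one or both. Xiang, Zhao and Cai (2019), henceforth XZC, studied how to assign as many features as possible to their correct categories while bounding the error rate in each category. Their rule has one Lagrange multiplier per category. Because categories compete for features, the multipliers are coupled and are defined as the limit of a recursion.

The main result of XZC is their Theorem 4, on the asymptotic validity and optimality of the data-driven rule. It rests on their oracle results, Proposition 2 and Theorem 2. Their Theorems 1 and 3 treat a single pooled error rate. Numbering and hypotheses refer throughout to the manuscript version of XZC.

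The original proof follows the recursion step by step. It compares the iterates with a root of the constraints, interpolates and inverts the empirical constraint functions, bounds their variances, and shows by induction that each empirical iterate is consistent. It then exchanges the limit in the iteration number with the limit in the number of features, a step for which no uniformity is supplied.

This paper replaces all of these steps with three observations about the Lagrangian dual function.

1. The limit of the recursion is a coordinatewise minimizer of the dual.
2. All coordinatewise minimizers of the population dual give the same rule.
3. Coordinatewise minimizers of the empirical dual stay bounded, and their limit points are coordinatewise minimizers of the population dual.

### 1.2. Related work

The model, the rules and the recursion are due to XZC, who build on Sun and Cai (2007). Two short arguments below also follow XZC and are proved again in full. One is the monotonicity argument for Proposition 1(ii). The other is the Lagrangian bound (10), which is the easy half of the generalized Neyman–Pearson lemma (see Dantzig and Wald, 1951).

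Mary-Huard et al. (2021), Marandon et al. (2022) and Solomon et al. (2026) study related problems with one error constraint. Sun and Xia (2025) allow several constraints, but prove optimality with a preliminary classification held fixed. The coupled recursion does not arise in these settings.

Choosing multipliers by minimizing a dual function is familiar in constrained classification (Denis et al., 2021; Schreuder and Chzhen, 2021). The latter paper is the closest in method. It uses a global minimizer, an independent sample, and added noise to remove ties, none of which is needed here. That a coordinatewise minimizer of a smooth convex function is a global minimizer is classical (see Tseng, 2001), and Dubey and Huo (2026) apply this fact to a multiple testing dual. Identity (9) expresses the usual monotonicity of subgradients (Rockafellar, 1970), and the compactness argument is of the kind used for M-estimators (van der Vaart, 1998, Chapter 5). The contribution here is to reduce the theorems of XZC to these elementary ideas.

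### 1.3. Organization of the paper

Section 2 sets up the problems and Section 3 states the results. Section 4 gives the example and Section 5 discusses scope. The set-specific results are proved in Section 6. The Appendices treat total error and the plug-in statistics.

## 2. Problem formulation

### 2.1. Definitions

Feature $i=1,\dots,m$ has signal indicators $\theta_{1i},\theta_{2i}\in\{0,1\}$ and class $2\theta_{1i}+\theta_{2i}$. Class $\ell=2\ell_1+\ell_2$ has probability $\pi_\ell$, and given this class the test statistics $(X_{1i},X_{2i})$ have density $f_{1\ell_1}(x_1)f_{2\ell_2}(x_2)$. Features are independent and identically distributed. The classes are partitioned into sets $\mathcal S_0,\dots,\mathcal S_K$, of which $\mathcal S_1,\dots,\mathcal S_K$ are of interest.

Let $T_{ki}$ be the posterior probability that the class of feature $i$ lies outside $\mathcal S_k$. Write $\mathbf T_i=(T_{1i},\dots,T_{Ki})$, and let $\mathbf T=(T_1,\dots,T_K)$ be a generic copy. Since the sets are disjoint,

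$$T_j+T_k\ge 1\qquad (j\ne k).\tag{1}$$

A rule $\boldsymbol\delta$ uses the data to assign a label $\delta_i\in\{0,\dots,K\}$ to each feature. Its expected numbers of assignments and of false assignments to $\mathcal S_k$ are

$$R_k=\mathbb E\sum_{i=1}^m I(\delta_i=k),\qquad V_k=\mathbb E\sum_{i=1}^m I(\delta_i=k)T_{ki}.$$

With sums over $k=1,\dots,K$, its set-specific error, total error and power are

$$\mathrm{smFDR}_k=\frac{V_k}{R_k},\qquad \mathrm{tmFDR}=\frac{\sum_kV_k}{\sum_kR_k},\qquad \mathrm{tETP}=\sum_k(R_k-V_k).$$

### 2.2. Signal classification problems

The *set-specific problem* is to maximize tETP subject to $V_k\le\alpha_kR_k$ for every $k$. The *total problem* is to maximize tETP subject to $\sum_kV_k\le\alpha\sum_kR_k$. All levels lie in $(0,1)$.

## 3. Procedures and main results

### 3.1. Oracle procedures

For $\mathbf t\in[0,1]^K$ and $\lambda\in[0,\infty)^K$, define the scores and their maximum by

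$$s_0=0,\qquad s_k(\mathbf t,\lambda)=1-t_k-\lambda_k(t_k-\alpha_k),\qquad M(\mathbf t,\lambda)=\max_{0\le k\le K}s_k(\mathbf t,\lambda).$$

Let $d(\mathbf t,\lambda)$ be the index of the largest score. This is rule (9) of XZC. At a tie, $d$ may be 0 or any maximizing index, chosen measurably. The same definitions apply to infinite multipliers, with $\infty\cdot0=0$.

For any random vector $\mathbf Y$ in $[0,1]^K$, define the constraint functions and the dual function

$$N_k(\lambda)=\mathbb E\big[(Y_k-\alpha_k)I\{d(\mathbf Y,\lambda)=k\}\big],\qquad D(\lambda)=\mathbb E\,M(\mathbf Y,\lambda).\tag{2}$$

The function $D$ is convex and Lipschitz on $[0,\infty)^K$. Write $(u,\lambda_{-k})$ for $\lambda$ with its $k$th coordinate replaced by $u$. Call $\lambda\in[0,\infty)^K$ a *coordinatewise minimizer* of $D$ if

$$D(\lambda)\le D(u,\lambda_{-k})\quad\text{for all }k\text{ and all }u\ge0.$$

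The multipliers are computed by the recursion

$$\lambda^{(0)}=(\infty,\dots,\infty),\qquad \lambda^{(n+1)}_k=b_k(\lambda^{(n)}),\qquad b_k(\lambda)=\inf\{u\ge0:N_k(u,\lambda_{-k})\le0\}.\tag{3}$$

**Proposition 1.** *Let $\mathbf Y$ be any random vector in $[0,1]^K$.*

*(i) If (3) converges to a finite limit, that limit is a coordinatewise minimizer of $D$.*

*(ii) Suppose that $c_k=\mathbb E(\alpha_k-Y_k)^+>0$ for all $k$. If $K\ge2$, suppose also that $\mathbf Y$ satisfies (1) and that all $\alpha_k\le1/2$. Then (3) decreases to a finite limit.*

**Remark 1.** XZC restrict the infimum in (3) to $u\le\lambda_k^{(n)}$. This does not change the infimum unless it leaves an empty set. Hence, whenever their sets are non-empty, their sequence equals (3), is non-increasing, and is covered by part (i), whatever the levels. In the setting of part (ii), their set can be empty only when the infimum equals $\lambda_k^{(n)}$ and is not attained, and (3) then leaves that coordinate unchanged.

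For the oracle procedure take $\mathbf Y=\mathbf T$, and assume the following.

**(A1)** Each $T_k$ has a continuous distribution. For each fixed $\lambda\in[0,\infty)^K$, the maximum $M(\mathbf T,\lambda)$ is almost surely attained at only one index.

**(A2)** $\alpha_j+\alpha_k\le1$ for $j\ne k$, and the levels are attainable: some $\lambda^\circ\in[0,\infty)^K$ has $N_k(\lambda^\circ)=0$ and $\mathbb P\{d(\mathbf T,\lambda^\circ)=k\}>0$ for $k=1,\dots,K$.

**Remark 2.** These are the hypotheses of XZC's Proposition 2(ii), with two tacit assumptions written out. XZC use (A1) when they take $N_k$ to be continuous and when they apply their Lemma 2. They use the positivity in (A2) in their equation (14), and without it $\mathrm{smFDR}_k$ is $0/0$.

Under (A1) and (A2), $T_k-\alpha_k$ is almost surely non-zero and integrates to zero over an event of positive probability. Therefore

$$c_k=\mathbb E(\alpha_k-T_k)^+>0,\qquad k=1,\dots,K.\tag{4}$$

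**Theorem 1.** *Assume (A1) and (A2). Let $\lambda$ be any coordinatewise minimizer of $D$, such as a finite limit of (3), and put $\delta_i^\star=d(\mathbf T_i,\lambda)$. Then*

*(i) $d(\mathbf T,\lambda)=d(\mathbf T,\lambda^\circ)$ almost surely;*

*(ii) $\mathrm{smFDR}_k(\boldsymbol\delta^\star)=\alpha_k$ for all $k$;*

*(iii) $\boldsymbol\delta^\star$ solves the set-specific problem.*

By part (i), one may take $\delta_i^\star=d(\mathbf T_i,\lambda^\circ)$ from now on.

### 3.2. Data-driven procedures

Let $\hat{\mathbf T}_i\in[0,1]^K$ estimate $\mathbf T_i$. The estimates may depend on all of the data. The only requirement is

**(A3)** $\varepsilon_m=m^{-1}\sum_{i=1}^m\|\hat{\mathbf T}_i-\mathbf T_i\|_\infty\to0$ in probability.

XZC use their conditions (C1) and (C2) to obtain consistency of $\hat{\mathbf T}_i$ uniformly in $i$, which implies (A3). Appendix B gives a direct verification.

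The data-driven procedure applies (2) and (3) to the empirical distribution of the $\hat{\mathbf T}_i$. Its dual function is

$$\hat D(\lambda)=\frac1m\sum_{i=1}^mM(\hat{\mathbf T}_i,\lambda).$$

**Theorem 2 (main theorem).** *Assume (A1)–(A3). Let $\hat\lambda$ be any measurably chosen coordinatewise minimizer of $\hat D$, and put $\hat\delta_i=d(\hat{\mathbf T}_i,\hat\lambda)$. Then, as $m\to\infty$,*

*(i) $\Delta_m=m^{-1}\sum_{i=1}^m I(\hat\delta_i\ne\delta_i^\star)\to0$ in probability;*

*(ii) $\mathrm{smFDR}_k(\hat{\boldsymbol\delta})=\alpha_k+o(1)$ for all $k$;*

*(iii) $\mathrm{tETP}(\hat{\boldsymbol\delta})/\mathrm{tETP}(\boldsymbol\delta^\star)=1+o(1)$.*

**Remark 3.** By Proposition 1(i), $\hat\lambda$ may be the limit of the empirical recursion, and this choice gives Theorem 4 of XZC. On samples with no finite limit their rule is undefined, and a global minimizer of $\hat D$ can be used. One exists because minimizing $\hat D$ is a feasible linear program bounded below by zero.

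Such samples have vanishing probability if all $\alpha_k\le1/2$ and the $\hat{\mathbf T}_i$ satisfy (1), as they do when the estimated class proportions are non-negative. This follows from Proposition 1(ii), since $m^{-1}\sum_i(\alpha_k-\hat T_{ki})^+\to c_k>0$ in probability.

### 3.3. Total error control

Let $T_{\min,i}=\min_kT_{ki}$. Apply (2) and (3) in dimension one, at level $\alpha$, to $Y=T_{\min}$. The recursion stops after one step, at $\lambda^\star=\inf\{u\ge0:N(u)\le0\}$. The oracle rule $\boldsymbol\delta_T^\star$ selects the features with $d(T_{\min,i},\lambda^\star)=1$ and gives each a label minimizing $T_{ki}$. All other features receive label 0. The data-driven rule $\hat{\boldsymbol\delta}_T$ does the same with the $\hat{\mathbf T}_i$ and their empirical distribution. The next result gives Theorems 1 and 3 of XZC.

**Corollary 1.** *Suppose that $T_{\min}$ has a continuous distribution, $\mathbb P(T_{\min}<\alpha)>0$ and $N(0)\ge0$. Then $\boldsymbol\delta_T^\star$ solves the total problem and has $\mathrm{tmFDR}=\alpha$. Under (A3),*

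$$\mathrm{tmFDR}(\hat{\boldsymbol\delta}_T)=\alpha+o(1),\qquad \mathrm{tETP}(\hat{\boldsymbol\delta}_T)/\mathrm{tETP}(\boldsymbol\delta_T^\star)=1+o(1).$$

## 4. An example with a level above one half

XZC assert that their recursion converges to a root of the constraints throughout the range $\alpha_j+\alpha_k\le1$. The following example, which is not used in the proofs, shows that this can fail.

Take $\mathcal S_1=\{1\}$, $\mathcal S_2=\{2,3\}$ and $(\alpha_1,\alpha_2)=(2/3,1/3)$. Let $(\theta_1,X_1)$ and $(\theta_2,X_2)$ be independent, with each $X_j$ uniform on $[0,1]$. Let $\mathbb P(\theta_1=0\mid X_1)=X_1$ and $\mathbb P(\theta_2=1\mid X_2)=Z$, where $Z=1$ if $X_2\le1/49$ and $Z=1/3$ otherwise. Then $\mathbf T=(1-X_1Z,\,X_1)$. Given $Z$, the three scores are affine in $X_1$ with distinct slopes, so (A1) holds.

Put $x=1+\lambda_1\in[5,\infty]$ and $y=1+\lambda_2\in[3/2,\infty]$. Apart from endpoints, the decisions are as follows.

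- When $Z=1$, the label is 2 for $X_1<1/3+1/\{3(x+y)\}$ and 1 otherwise.
- When $Z=1/3$, the label is 2 for $X_1<1/3+2/(3y)$, 1 for $X_1>1-1/x$, and 0 in between.

Integration gives

$$882N_1=\frac{144}{x^2}+\frac1{(x+y)^2}-4,\qquad 882N_2=\frac{192}{y^2}+\frac1{(x+y)^2}-49.\tag{5}$$

On the curve $x^2=144/(4-z)$, $y^2=192/(49-z)$, both expressions equal $(x+y)^{-2}-z$. This changes sign as $z$ goes from 0 to 1, so (A2) holds.

Each $N_k$ is non-increasing in $\lambda_k$, since raising $\lambda_k$ can only add features with $T_k<\alpha_k$ to label $k$ and remove features with $T_k>\alpha_k$. By (5), the first iterate is therefore $x=6$, $y=\sqrt{192}/7$. Both $N_k$ are strictly positive there, so both of XZC's sets are empty at the second step.

If $\inf\emptyset=\infty$, their recursion cycles with period two. If the multipliers are instead left unchanged, it stops at a rule that violates both constraints. Theorems 1 and 2 still apply, with minimizers of $D$ and $\hat D$.

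## 5. Discussion

The proof needs no uniqueness of the multipliers and no control of ties in the sample. It applies unchanged to any fixed number of studies and of sets $\mathcal S_k$, because the product form of the densities is used only to construct the estimates.

The argument gives no rate of convergence. Also, like Theorem 4 of XZC, it concerns the limit of the recursion and does not analyze the grid search that XZC give for computation.

## 6. Proofs of the main results

### 6.1. Proof of Proposition 1

(i) Fix a finite $\lambda_{-k}$. As a function of the $k$th multiplier, $M(\mathbf y,\cdot)$ is the larger of a constant and an affine function with slope $\alpha_k-y_k$. The affine function attains the maximum when $d=k$, and the constant attains it when $d\ne k$. Taking expectations gives, for all $u,v\ge0$,

$$D(v,\lambda_{-k})\ge D(u,\lambda_{-k})+(u-v)N_k(u,\lambda_{-k}).\tag{6}$$

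Suppose that $b=b_k(\lambda)$ is finite. If $v>b$, let $u\to b$ through points with $N_k\le0$. If $v<b$, let $u\uparrow b$, so that $N_k>0$. In both cases the last term of (6) is eventually non-negative, so $D(v,\lambda_{-k})\ge D(b,\lambda_{-k})$. Thus, for all large $n$,

$$D(\lambda_k^{(n+1)},\lambda_{-k}^{(n)})\le D(v,\lambda_{-k}^{(n)})\qquad(v\ge0).$$

Letting $n\to\infty$ proves (i).

(ii) If $y_k<\alpha_k$, then $d(\mathbf y,\lambda)=k$ for every $\lambda\in[0,\infty]^K$. Indeed $s_k\ge1-y_k>0$, and any other $j\ge1$ has $y_j>1/2\ge\alpha_j$ by (1), so that $s_j<1/2<s_k$. Consequently

$$N_k(\lambda)=\mathbb E\big[(Y_k-\alpha_k)^+I\{d(\mathbf Y,\lambda)=k\}\big]-c_k.\tag{7}$$

The decision $d=k$ requires $s_k\ge0$, and hence $\lambda_k(Y_k-\alpha_k)\le1$. So $N_k\le1/\lambda_k-c_k$ and $b_k\le1/c_k$.

Now let $\lambda'\le\lambda$ and $u'>u$. Suppose that $y_k>\alpha_k$ and that $\mathbf y$ receives label $k$ at $(u',\lambda'_{-k})$. By the previous paragraph, $y_j\ge\alpha_j$ for all $j$. Moving to $(u,\lambda_{-k})$ therefore strictly raises $s_k$ and raises no other score, so the label remains $k$. By (7), $N_k(u',\lambda'_{-k})\le N_k(u,\lambda_{-k})$, and so $b_k(\lambda')\le b_k(\lambda)$. Since $\lambda^{(1)}$ is finite and $\lambda^{(1)}\le\lambda^{(0)}$, induction shows that the sequence decreases to a finite limit. ∎

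### 6.2. Proof of Theorem 1

By (A1), $d(\mathbf T,\cdot)$ is almost surely constant near any fixed multiplier, so each $N_k$ is continuous by bounded convergence. Taking $v=\lambda_k$ in (6) and using minimality gives $(u-\lambda_k)N_k(u,\lambda_{-k})\le0$. Set $u=\lambda_k+h(\lambda_k^\circ-\lambda_k)$, divide by $h$ and let $h\downarrow0$ to obtain

$$(\lambda_k^\circ-\lambda_k)N_k(\lambda)\le0.\tag{8}$$

Write $d=d(\mathbf T,\lambda)$ and $d^\circ=d(\mathbf T,\lambda^\circ)$, and let

$$G=\{s_d(\mathbf T,\lambda)-s_{d^\circ}(\mathbf T,\lambda)\}+\{s_{d^\circ}(\mathbf T,\lambda^\circ)-s_d(\mathbf T,\lambda^\circ)\}.$$

By (A1), almost surely $G\ge0$, with strict inequality when $d\ne d^\circ$. On the other hand, (8) and $N_k(\lambda^\circ)=0$ give

$$\mathbb EG=\sum_k(\lambda_k^\circ-\lambda_k)\{N_k(\lambda)-N_k(\lambda^\circ)\}\le0.\tag{9}$$

This proves (i). It follows that $\boldsymbol\delta^\star$ has $V_k-\alpha_kR_k=mN_k(\lambda^\circ)=0$ and $R_k>0$, which is (ii).

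Finally, every feasible rule $\boldsymbol\delta$ satisfies

$$\mathrm{tETP}(\boldsymbol\delta)\le\mathrm{tETP}(\boldsymbol\delta)-\sum_k\lambda_k^\circ(V_k-\alpha_kR_k)=\mathbb E\sum_is_{\delta_i}(\mathbf T_i,\lambda^\circ)\le mD(\lambda^\circ).\tag{10}$$

Both inequalities are equalities for $\boldsymbol\delta^\star$, which proves (iii). ∎

### 6.3. Proof of Theorem 2

Three textbook facts are used (Dudley, 2002, Chapter 11). The empirical distribution of independent copies of $\mathbf T$ converges weakly to the law of $\mathbf T$ almost surely. Weak convergence can be tested on bounded Lipschitz functions. If $\nu_m\to\nu$ weakly and $U$ is open, then $\liminf\nu_m(U)\ge\nu(U)$.

For (i), it suffices to show that every subsequence has a further subsequence along which $\Delta_m\to0$ almost surely. By (A3), choose one along which $\varepsilon_m\to0$ almost surely. Fix an outcome for which $\varepsilon_m\to0$ and the empirical distribution of the $\mathbf T_i$ converges weakly to the law of $\mathbf T$. The rest of the proof of (i) is deterministic.

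*The multipliers are bounded.* By (1) and $\alpha_j+\alpha_k\le1$, each feature has $T_{ji}<\alpha_j$ for at most one $j$. Hence, for every $\lambda$,

$$0\le M(\mathbf T_i,\lambda)-\sum_j\lambda_j(\alpha_j-T_{ji})^+\le1.$$

Replacing $\mathbf T_i$ by $\hat{\mathbf T}_i$ changes $M$ by at most $(1+\max_j\lambda_j)\|\hat{\mathbf T}_i-\mathbf T_i\|_\infty$. If $\hat\lambda_k$ is the largest coordinate of $\hat\lambda$, it follows that

$$0\ge\hat D(\hat\lambda)-\hat D(0,\hat\lambda_{-k})\ge\frac{\hat\lambda_k}{m}\sum_i(\alpha_k-T_{ki})^+-1-2(1+\hat\lambda_k)\varepsilon_m.$$

By (4), $\limsup_m\max_k\hat\lambda_k\le1/\min_kc_k<\infty$. It is therefore enough to prove $\Delta_m\to0$ along any subsequence on which $\hat\lambda$ converges, say to $\lambda$.

*Every limit gives the oracle rule.* Let $\nu_m$ be the empirical distribution of the triples $(\hat{\mathbf T}_i,\hat\lambda,\mathbf T_i)$. Testing on Lipschitz functions shows that $\nu_m$ converges weakly to the law $\nu$ of $(\mathbf T,\lambda,\mathbf T)$, in which $\lambda$ is a constant. All of these laws lie in one compact set and $M$ is continuous. So the inequality $\hat D(\hat\lambda)\le\hat D(u,\hat\lambda_{-k})$ becomes $D(\lambda)\le D(u,\lambda_{-k})$ in the limit. Thus $\lambda$ is a coordinatewise minimizer of $D$.

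Let $U$ be the set of triples $(\mathbf t',\lambda',\mathbf t)$ for which the same index uniquely maximizes both $s_k(\mathbf t',\lambda')$ and $s_k(\mathbf t,\lambda^\circ)$. This set is open, and $\nu(U)=1$ by (A1) and Theorem 1(i). Therefore

$$\Delta_m\le1-\nu_m(U)\to0,$$

which proves (i).

Since $\Delta_m\le1$, also $\mathbb E\Delta_m\to0$. Each of $R_k$, $V_k$ and tETP differs between $\hat{\boldsymbol\delta}$ and $\boldsymbol\delta^\star$ by at most $m\,\mathbb E\Delta_m=o(m)$. For $\boldsymbol\delta^\star$, the quantities $R_k/m$ and $\mathrm{tETP}/m=\sum_k(1-\alpha_k)R_k/m$ are positive constants. Parts (ii) and (iii) follow. ∎

## A. Proof of Corollary 1

The proofs of Theorems 1(i) and 2(i) apply to any independent and identically distributed vectors in $[0,1]^K$ satisfying (1) and the stated conditions. Apply them in dimension one to $T_{\min}$, where (1) is vacuous.

Condition (A1) holds, so $N$ is continuous. Since $N(0)\ge0$ and $N(u)<0$ for large $u$ by (7), the function $N$ has a root. Every feature with $T_{\min}<\alpha$ is selected, so (A2) holds. Theorem 1(i) now gives $N(\lambda^\star)=0$, that is, $\mathrm{tmFDR}(\boldsymbol\delta_T^\star)=\alpha$.

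With all $\alpha_k=\alpha$ and all multipliers equal to $\lambda^\star$, the chain (10) holds for every rule feasible for the total problem. Equality holds for $\boldsymbol\delta_T^\star$, because the smallest $T_{ki}$ has the largest score among $k\ge1$. Thus $\boldsymbol\delta_T^\star$ is optimal.

Condition (A3) passes to the minima. By Theorem 2(i), the fraction $\Delta_m$ of features selected by exactly one of the two rules tends to zero in probability. A feature that is selected by both and receives the data-driven label $k$ satisfies

$$0\le T_{ki}-T_{\min,i}\le2\|\hat{\mathbf T}_i-\mathbf T_i\|_\infty.$$

Hence $\sum_kR_k$ and $\sum_kV_k$ each differ between the rules by at most $m\,\mathbb E(\Delta_m+2\varepsilon_m)=o(m)$. For the oracle, $\sum_kR_k/m$ and $\mathrm{tETP}/m$ are positive constants, and both limits follow. ∎

## B. The plug-in statistics satisfy (A3)

Let $\pi_{ja}=\mathbb P(\theta_{ji}=a)\in(0,1)$ and $q_{ji}=\mathbb P(\theta_{ji}=0\mid X_{ji})$. Bayes' formula gives

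$$T_{ki}=\frac{\sum_{\ell\notin\mathcal S_k}w_{\ell i}}{\sum_\ell w_{\ell i}},\qquad w_{\ell i}=\frac{\pi_\ell}{\pi_{1\ell_1}\pi_{2\ell_2}}\prod_{j=1}^2q_{ji}^{1-\ell_j}(1-q_{ji})^{\ell_j}.$$

The denominator is the joint density of $(X_{1i},X_{2i})$ divided by the product of its marginals, so it is almost surely positive. The plug-in statistic substitutes estimates into this formula and is truncated to $[0,1]$.

Conditions (C1) and (C2) of XZC require consistency of the estimated proportions and of the $\hat q_{ji}$, uniformly in $i$. Condition (C1) displays only the marginal proportions. It must be read, in their proof as here, as including the joint proportions, on which $\hat{\mathbf T}_i$ also depends.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of the data. Then $\hat w_{\ell J}-w_{\ell J}\to0$ in probability, while the law of the positive variable $\sum_\ell w_{\ell J}$ does not depend on $m$. Hence $\hat{\mathbf T}_J-\mathbf T_J\to0$ in probability. By boundedness, $\mathbb E\varepsilon_m=\mathbb E\|\hat{\mathbf T}_J-\mathbf T_J\|_\infty\to0$, which gives (A3). ∎
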